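# Mean-Field Control with Attractive Coulomb Interaction: a Two-Phase Limit in Place of the Keller–Segel System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Brownian particles on the torus $\mathbb T^d$, $d\ge3$, with a smooth positive initial density and with Coulomb attraction cut off at a scale $\varepsilon_N\to0$, where $N\varepsilon_N^{7d^2}\to\infty$. Each particle is steered at quadratic cost, and the empirical measure, smoothed at scale $\delta$, has to track a target in $L^p$, $p>d+2$. We identify the limit of the optimal cost as $N\to\infty$ and then $\delta\to0$. In general it is not the optimal cost of the Keller–Segel system, and the gap can be arbitrarily large, however weak the attraction is. In the limit problem the population splits into a diffusing gas and a condensate. The condensate moves at no cost, and condensation has an explicit cost of Poisson type. The same functional gives the exact exponential probability that the uncontrolled system stays close to a continuous path with $L^p$ density. At some smooth paths it is strictly smaller than the Dawson–Gärtner functional.

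## 1 Introduction

A control problem for many interacting agents is usually replaced by the control problem for their mean-field equation. This is justified once the optimal costs are known to converge. We show that for Brownian particles with Coulomb attraction on $\mathbb T^d$, $d\geq3$, and a slowly vanishing cut-off, the replacement can give a wrong answer. We also find the correct limit.

Without control, the expected limit is the parabolic-elliptic Keller–Segel system. Bresch, Jabin and Wang [2] derived it in two dimensions in the subcritical regime. For $d\ge3$, Nguyen and Serfaty [17] treat the noiseless Coulomb system for short times, and Chen, Wang and Wang [4] treat the diffusive system with small data and an algebraic cut-off.

For regular interactions, the convergence of control problems was proved by Fornasier and Solombrino [7] for deterministic agents and by Lacker [12] for diffusions. See [16] for optimal rates. When the control cost is quadratic, the question is closely tied to the large deviation principle of Dawson and Gärtner [5, 3]. Hoeksema, Holding, Maurelli and Tse [9] extended that principle to forces of size $|x|^{-a}$ with $a<1$, which excludes the Coulomb force. Planar Coulomb forces are studied in [10, 11] at the level of the Dean–Kawasaki equation. For Kac's collision model, Heydecker [8] found paths that are rarer than the predicted rate function says. The paths found below are more likely than predicted, and they are smooth.

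Our starting point is [4]. There the Keller–Segel control problem on $\mathbb R^d$ is obtained from particles, with an $L^p$ tracking cost for the smoothed empirical measure. The initial density is small, and the control is a deterministic chemical source in a bounded subset of $L^r_t(W^{1,q}_x\cap L^1_x)$, $q>d$. Such a control cannot act at small scales. We ask what the limit is for the unrestricted adapted controls of stochastic control theory, with no smallness assumption.

### 1.1 Setting of the control problem for particles

Fix $d\ge3$, $\chi>0$, $T>0$, $p\in(d+2,\infty)$ and a smooth probability density $\rho_0>0$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $-\Delta\Phi=\delta_0-1$. Let $j\ge0$ be a smooth radial mollifier supported in the unit ball, with $j(0)>0$, and put
$$K=\chi\nabla\Phi,\qquad K_\varepsilon=j_\varepsilon*K .$$
The cut-off $\varepsilon=\varepsilon_N$ always satisfies
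$$\varepsilon_N\to0,\qquad N\varepsilon_N^{7d^2}\to\infty. \tag{1.1}$$
This includes $\varepsilon_N=N^{-\beta}$ for $0<\beta<1/(7d^2)$.

A *controlled system* consists of a filtered probability space, independent Brownian motions $W_i$, progressively measurable controls $\alpha_i$, and processes
$$dX_i=\big(K_\varepsilon*\mu_N(X_i)+\alpha_i\big)dt+\sqrt2\,dW_i,\qquad \mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}. \tag{1.2}$$
Unless stated otherwise, the $X_i(0)$ are independent with law $\rho_0$. The energy of the control is $\mathcal E_N=\frac1{4N}\sum_i\int_0^T|\alpha_i|^2dt$.

Write $Q=(0,T)\times\mathbb T^d$. For a target $z\in L^p(Q)$, a weight $\kappa>0$ and an observation scale $\delta>0$, the optimal cost is
$$V_{N,\delta}=\inf\ \mathbb E\Big[\mathcal E_N+\kappa\|j_\delta*\mu_N-z\|_{L^p(Q)}^p\Big],$$
where the infimum is over all controlled systems.

We write $\iint$ for integrals over $Q$, $|\nu|$ for the mass of a measure, $\tilde\nu=j_\varepsilon*\nu$, and $H$ for relative entropy. The bounded Lipschitz distance is $\mathsf d$, and $\mathsf D(\mu,\nu)=\sup_t\mathsf d(\mu(t),\nu(t))$. The space of probability measures on $\mathbb T^d$ is $\mathcal P$.

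### 1.2 Setting of the limit problem and the main results

Let $\mathbb X$ be the set of $\rho\in L^p(Q)$ such that $\rho(t)$ is a probability density for a.e. $t$. The expected cost of following $\rho$ is the Dawson–Gärtner functional
$$I_{KS}(\rho)=\inf\Big\{\iint\frac{|w|^2}{4\rho}:\ \partial_t\rho=\Delta\rho-\nabla\cdot(\rho\,K*\rho+w),\ \rho(0)=\rho_0\Big\}.$$

The correct cost involves two phases. A *state* with density $\rho\in\mathbb X$ is a quadruple $(g,\sigma,w,J)$ of integrable functions with $g,\sigma,J\ge0$ and $g+\sigma=\rho$, which satisfies in the weak sense
$$\partial_tg=\Delta g-\nabla\cdot(g\,K*\rho+w)-J,\qquad g(0)=\rho_0. \tag{1.3}$$
We call $g$ the gas and $\sigma$ the condensate. No equation of motion is imposed on $\sigma$. With $\Lambda(J|a)=J\log(J/a)-J+a$, define
$$\mathcal A(g,\sigma,w,J)=\iint\Big(\frac{|w|^2}{4g}+\Lambda(J\,|\,\chi g\sigma)\Big),\qquad I(\rho)=\inf\mathcal A, \tag{1.4}$$
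where the infimum is over states with density $\rho$. Both integrands are extended by lower semicontinuity.

**Theorem 1.1.** *Under the assumptions of Section 1.1, the minimum*
$$V=\min_{\rho\in\mathbb X}\Big\{I(\rho)+\kappa\|\rho-z\|^p_{L^p(Q)}\Big\}$$
*is attained, and $\lim_{\delta\to0}\limsup_{N\to\infty}|V_{N,\delta}-V|=0$.*

**Theorem 1.2.** *Under the same assumptions, let $P_N$ be the law of (1.2) with $\alpha_i=0$. If $\rho\in\mathbb X\cap C([0,T];\mathcal P)$ and $\rho(0)=\rho_0$, then*
$$\lim_{r\to0}\limsup_{N\to\infty}\frac1N\log P_N\big(\mathsf D(\mu_N,\rho)<r\big)=-I(\rho),$$
*and the same holds with $\liminf_N$.*

Let $V_{KS}$ be the infimum obtained by replacing $I$ with $I_{KS}$ in the definition of $V$.

**Theorem 1.3.** *We have $I\le I_{KS}$. Moreover:*

*(a) Let $\rho$ be a smooth solution of $\partial_t\rho=\Delta\rho-\nabla\cdot(\rho(K*\rho-2\nabla\psi_0))$, $\rho(0)=\rho_0$. If $\|\psi_0\|_{C^2(\bar Q)}$ is small in terms of $d,\chi,T,\|\rho\|_\infty$, then $I(\rho)=I_{KS}(\rho)$.*

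*(b) For $\tau\in(0,T)$ there is $C_\tau<\infty$, independent of $T$, such that $I(\rho)\le C_\tau$ for every $\rho\in\mathbb X$ that equals $\rho_0$ for $t\le\tau$. If $\rho_0\equiv1$, one can take*
$$C_\tau=\int_0^1\log\Big(1+\frac1{\chi\tau s(1-s)}\Big)ds .$$

*(c) There are smooth positive $z_k\in\mathbb X$ with $z_k(0)=\rho_0$ such that $I(z_k)\le C_\tau$ and $I_{KS}(z_k)\to\infty$. For these targets and every $\kappa$, we have $V\le C_\tau$ and $\liminf_kV_{KS}\ge c\kappa$, where $c>0$ does not depend on $\kappa$.*

*(d) The laws of $\mu_N$ under $P_N$ are not exponentially tight in $C([0,T];\mathcal P)$.*

Thus, after one bounded payment, the population can follow any density path for any length of time. This holds even for $\rho_0\equiv1$ and arbitrarily small $\chi$.

**Remark 1.4.** There is no conflict with [4], where the controls are regular and $\delta=\varepsilon$. Our construction uses closed loops in the torus, and we make no claim on $\mathbb R^d$. Theorem 1.2 is a local statement at paths in $\mathbb X$. The exponent in (1.1) is not optimized.

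### 1.3 Discussion and plan of the paper

The condensate consists of many tiny grains held together by their own attraction. They do not diffuse, and their macroscopic density can be smooth. By the divergence theorem, a grain of mass $\mu$ absorbs gas at rate $\chi\mu g$. This explains the reference rate $\chi g\sigma$ in (1.4). Absorption by macroscopic atoms after blow-up is known from [6, 20]. Here no blow-up is visible in the limit. The condensate acts on the gas like the chemical source of [4] with the attractive sign, but it is made of the particles themselves.

The proof has five parts.

1. Section 2 reduces the particle system to a regularized equation, with the same control energy in the limit.
2. Section 3 proves the lower bound with a test function that is logarithmic between two variable levels. The lower level is chosen by a variant of Landes' regularization [14].
3. Section 4 shows that fine systems of point masses can be rearranged at no cost. The reason is that a closed ring of $n$ masses has a tension that diverges with $n$. We use the familiar convexity of one-dimensional interaction energies, backward in time.
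4. Section 5 creates grains and makes them follow prescribed motions of point masses.
5. Section 6 constructs the gas by a Doob transform of a killed diffusion. The killing cancels the compression caused by the grains, so no information on their geometry is needed.

The theorems are proved in Section 7. The Appendix collects the facts about $K$ used throughout.

## 2 Reduction of the N-particle system

An *$\varepsilon$-path* is a pair $(\rho,\alpha)$ with $\rho\in C([0,T];\mathcal P)$ and
$$\partial_t\rho=\Delta\rho-\nabla\cdot\big(\rho(K_\varepsilon*\rho+\alpha)\big),\qquad \mathcal E(\rho,\alpha):=\frac14\iint|\alpha|^2\rho<\infty. \tag{2.1}$$

**Lemma 2.1.** *Let $(\rho^\varepsilon,\alpha^\varepsilon)$ be $\varepsilon$-paths starting at $\rho_0$, with $\limsup\mathcal E\le A<\infty$ and $\mathsf D(\rho^\varepsilon,\rho)\to0$. Then there are controlled systems with $\limsup\mathbb E\mathcal E_N\le A$ and $\mathsf D(\mu_N,\rho)\to0$ in probability.*

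*Proof.* By the superposition principle [21], a weakly continuous probability solution of a Fokker–Planck equation, whose drift is integrable against it, is the flow of marginals of a weak solution of the corresponding SDE. Apply this with the drift $u=K_\varepsilon*\rho^\varepsilon+\alpha^\varepsilon$, and take $N$ independent copies. They solve (1.2) with
$$\alpha_i=\alpha^\varepsilon(X_i)+K_\varepsilon*(\rho^\varepsilon-\mu_N)(X_i).$$
By independence, the last term has mean square at most $CN^{-1}\varepsilon^{2-2d}\to0$. For smooth $\phi$, Itô's formula, independence and Doob's inequality give
$$\mathbb E\sup_t\langle\phi,\mu_N-\rho^\varepsilon\rangle^2\le C_\phi N^{-1}\Big(1+\iint|u|^2\rho^\varepsilon\Big)\to0.\qquad\square$$

**Lemma 2.2.** *Consider controlled systems with arbitrary initial laws $\Pi_N$ and bounded $\mathbb E\mathcal E_N$. There are events $\Omega_N$ with probability tending to one, and on them random $\varepsilon$-paths $(\hat\rho,\hat\alpha)$ with $0<\hat\rho\in H^1(0,T;C^2)$, such that $\mathsf D(\hat\rho,\mu_N)\le C\varepsilon$ and*
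$$\mathbb E\,1_{\Omega_N}\big[\mathcal E(\hat\rho,\hat\alpha)+H(\hat\rho(0)|\rho_0)\big]\le\mathbb E\mathcal E_N+\tfrac1NH(\Pi_N|\rho_0^{\otimes N})+o(1).$$

*Proof.* Let $h^{-1}=\lceil\varepsilon^{-d-1}\rceil$ and $\eta=\varepsilon^{2d}$. Put $k=j_h*1_h*1_h$, where $1_h$ is the normalized indicator of the centered cube of side $h$. The martingale part of $k*\mu_N$ is
$$Z=-\frac{\sqrt2}N\sum_i\int_0^t\nabla k(\cdot-X_i)\cdot dW_i ,$$
and $\mathbb E\sup_t\|Z\|_{H^d}^2\le CN^{-1}h^{-3d-2}$. Since $H^d\subset C^1$ and $(d+1)(3d+2)+4d\le7d^2$, the event $\Omega_N=\{\sup_t\|Z\|_{C^1}\le\eta/2\}$ has probability tending to one.

On this event put $\hat\rho=(k*\mu_N-Z+\eta)/(1+\eta)$ and $\hat b=K_\varepsilon*\hat\rho$. Then (2.1) holds with
$$(1+\eta)\hat\rho\hat\alpha=\frac1N\sum_ik(\cdot-X_i)\big(\alpha_i+K_\varepsilon*\mu_N(X_i)-\hat b\big)-(\eta-Z)\hat b-\nabla Z .$$
On the support of $k(\cdot-X_i)$ we have
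$$|K_\varepsilon*\mu_N(X_i)-\hat b|\le C(h\varepsilon^{-d}+\eta\varepsilon^{1-d})\le C\varepsilon.$$
The last two terms are $O(\eta\varepsilon^{1-d})$, and $(1+\eta)\hat\rho\ge k*\mu_N+\eta/2$. The Cauchy–Schwarz inequality therefore gives $\mathcal E(\hat\rho,\hat\alpha)^{1/2}\le\mathcal E_N^{1/2}+C\varepsilon$.

It remains to treat the initial entropy. Let $H_a$ be the relative entropy of the cell masses of $\mu_N(0)$ with respect to those of $\rho_0$, for the grid of mesh $h$ shifted by $a$. Under $\rho_0^{\otimes N}$, each vector of cell masses has probability at most $e^{-NH_a}$. There are at most $(N+1)^{h^{-d}}$ such vectors. By the entropy inequality,
$$\mathbb EH_a\le N^{-1}\big(H(\Pi_N|\rho_0^{\otimes N})+h^{-d}\log(N+1)\big).$$
Averaging histograms over $a$ is convolution with $1_h*1_h$. By convexity, $H(k*\mu_N(0)|k*\rho_0)$ is thus at most the average of $H_a$. Finally,
$$H(\hat\rho(0)|\rho_0)\le H(k*\mu_N(0)|k*\rho_0)+C(h+\eta).\qquad\square$$

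## 3 The lower bound and the limit functional

Let $\rho\in\mathbb X$, $b=K*\rho$ and $0\le g\le\rho$. For smooth $\psi\ge0$ on $\bar Q$ with $\psi(T)=0$, put
$$\mathcal L(g,\psi)=\int\rho_0\psi(0)+\iint\Big(g\big(\partial_t\psi+\Delta\psi+b\cdot\nabla\psi-|\nabla\psi|^2\big)-\chi g(\rho-g)(e^\psi-1)\Big).$$
Let $I_*(\rho)=\inf_g\sup_\psi\mathcal L(g,\psi)$. Testing (1.3) and using
$$J\psi-w\cdot\nabla\psi\le\frac{|w|^2}{4g}+\Lambda(J|a)+g|\nabla\psi|^2+a(e^\psi-1) \tag{3.1}$$
gives $I_*\le I$. We prove the lower bound with $I_*$, and then show that $I_*=I$.

### 3.1 The lower bound

**Proposition 3.1.** *Let $\varepsilon_n\to0$, and let $(\rho_n,\alpha_n)$ be $\varepsilon_n$-paths with $0<\rho_n\in H^1(0,T;C^2)$. Assume that $\rho_n(0)\rightharpoonup\rho_0$, and that $\rho_n\rightharpoonup\rho\in\mathbb X$ as measures on $\bar Q$. Then*
$$I_*(\rho)\le\liminf_n\big[\mathcal E(\rho_n,\alpha_n)+H(\rho_n(0)|\rho_0)\big].$$

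*Proof.* We may assume that the right side is a finite limit $A$. Put $b_n=K_{\varepsilon_n}*\rho_n$. Then $\nabla\cdot b_n=\chi(1-\tilde\rho_n)$, and $b_n\rightharpoonup b$ in $L^r(Q)$ for $1<r<d/(d-1)$.

*Step 1. Identification of the gas.* The function $\theta_n=(1+\rho_n)^{-1}$ satisfies
$$\begin{aligned}\partial_t\theta_n={}&\Delta\theta_n-\nabla\cdot(\theta_nb_n-\theta_n^2\rho_n\alpha_n)+(\theta_n+\rho_n\theta_n^2)\nabla\cdot b_n\\&-2\theta_n^3\big(|\nabla\rho_n|^2-\rho_n\alpha_n\cdot\nabla\rho_n\big).\end{aligned}$$
Integration and Young's inequality bound $\iint\theta_n^3|\nabla\rho_n|^2$. Hence $\theta_n$ is bounded in $L^2H^1$, and $\partial_t\theta_n$ is bounded in $L^1W^{-1,1}$. By the Aubin–Lions–Simon lemma [19], a subsequence converges a.e. So $\rho_n\to g$ a.e., and $0\le g\le\rho$ by Fatou's lemma.

*Step 2. A nonlinear test function.* Fix $\psi$ and $\vartheta,\nu>0$. Let
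$$\partial_t\gamma-\Delta\gamma=\nu(g+\vartheta-\gamma),\qquad\gamma(0)=\rho_0+\vartheta,\qquad\Gamma=\gamma e^\psi. \tag{3.2}$$
Then $\gamma\ge\vartheta$ and $\gamma\in W^{2,1}_p(Q)$. Since $p>d+2$, both $\gamma$ and $\nabla\gamma$ are continuous on $\bar Q$ [13]. Define
$$m_n=(\rho_n-\gamma)_+-(\rho_n-\Gamma)_+,\qquad s_n=\rho_n\wedge\gamma,\qquad\varphi_n=\log\frac{\gamma+m_n}\Gamma .$$
Thus $\varphi_n=-\psi$ where $\rho_n\le\gamma$, and $\varphi_n=0$ where $\rho_n\ge\Gamma$. Regard $\varphi_n$ as a function of $(t,x,\rho_n)$. Let $\beta_n$ be its primitive in the last variable, vanishing at zero.

Checking the three regions separately, we find
$$\begin{aligned}
\varphi_n\partial_t\rho_n&=\partial_t\beta_n+s_n\partial_t\psi+m_n\partial_t\Gamma/\Gamma,\\
\rho_n\nabla\varphi_n&=\Gamma\nabla(m_n/\Gamma)-s_n\nabla\psi,\\
\nabla\rho_n\cdot\nabla\varphi_n-\rho_n|\nabla\varphi_n|^2&=\nabla(m_n/\Gamma)\cdot\nabla\Gamma-\nabla s_n\cdot\nabla\psi-s_n|\nabla\psi|^2 .
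\end{aligned}$$
We have $\beta_n(T)=0$. Since $\gamma(0)\ge\rho_0$, we also have
$$\int\beta_n(0)\le-\int\psi(0)\rho_n(0)+H(\rho_n(0)|\rho_0).$$
Test (2.1) with $\varphi_n$, and use $\alpha_n\cdot\nabla\varphi_n\le\frac14|\alpha_n|^2+|\nabla\varphi_n|^2$. After integration by parts,
$$\begin{aligned}
\mathcal E(\rho_n,\alpha_n)+H(\rho_n(0)|\rho_0)\ge{}&\int\rho_n(0)\psi(0)+\iint s_n\big(\partial_t\psi+\Delta\psi+b_n\cdot\nabla\psi-|\nabla\psi|^2\big)\\
&+\iint\frac{m_n}\Gamma\big(\partial_t\Gamma-\Delta\Gamma+b_n\cdot\nabla\Gamma\big)-\chi\iint m_n\tilde\rho_n .
\end{aligned}\tag{3.3}$$
Here we dropped the nonnegative term $\chi\iint m_n$.

*Step 3. The limits.* The functions $s_n$ and $m_n$ converge boundedly a.e. to $g\wedge\gamma$ and to a function $m$ with $0\le m\le(g-\gamma)_+$. Only the last term of (3.3) needs care.

We have $\Gamma-\gamma-m_n\ge0$. For every $L$, we also have $\tilde\rho_n\ge j_{\varepsilon_n}*(\rho_n\wedge L)$, and the right side tends to $g\wedge L$ in $L^2$. Therefore
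$$\liminf\iint(\Gamma-\gamma-m_n)\tilde\rho_n\ge\iint(\Gamma-\gamma-m)g.$$
Since $\Gamma-\gamma$ is continuous, this means that
$$\limsup\iint m_n\tilde\rho_n\le\iint\big(\gamma(e^\psi-1)(\rho-g)+mg\big).$$
By (3.2), the terms containing $m$ in the limit of (3.3) are bounded below by
$$\begin{aligned}&\iint\Big(\frac{\nu m^2}\gamma-m|b-2\nabla\psi|\frac{|\nabla\gamma|}\gamma-C_\psi m(1+|b|+g)\Big)\\
&\qquad\ge-\iint\Big(\frac{|b-2\nabla\psi|^2|\nabla\gamma|^2}{4\nu\vartheta}+C_\psi m(1+|b|+g)\Big).\end{aligned}$$

As $\nu\to\infty$, we have $\gamma\to g+\vartheta$ and $\nu^{-1/2}\nabla\gamma\to0$ in $L^p(Q)$. Indeed, this is clear for smooth $g$, and the corresponding Duhamel kernels are bounded in $L^1$. Hence $m\to0$ in $L^p$, and the last expression tends to zero because $p\ge4$. Letting $\vartheta\to0$ gives $A\ge\mathcal L(g,\psi)$. $\square$

### 3.2 Approximation by regular states

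A state is *regular* if $g,\sigma$ are continuous, $g>0$, and there is $t_0\in(0,T/2)$ with the following properties.

- All four functions are smooth on each of $[0,t_0]$, $[t_0,2t_0]$ and $[2t_0,T]$.
- On $[0,t_0]$, we have $g=\rho_0$, $\sigma=J=0$ and $gK*\rho+w=\nabla\rho_0$.
- On $[t_0,2t_0]$, we have $\sigma=c(t-t_0)^{4d}$ with $c>0$, and $J=\partial_t\sigma$.
- On $[2t_0,T]$, we have $\sigma>0$.

**Proposition 3.2.** *We have $I=I_*$ on $\mathbb X$. If $I(\rho)<\infty$, there are regular states with densities $\rho_n\to\rho$ in $L^p(Q)$ and $\limsup\mathcal A\le I(\rho)$. If also $\rho\in C([0,T];\mathcal P)$ and $\rho(0)=\rho_0$, they can be chosen with $\mathsf D(\rho_n,\rho)\to0$.*

*Proof.* Fix $g$ with $A=\sup_\psi\mathcal L(g,\psi)<\infty$. Put $\sigma=\rho-g$ and $a=\chi g\sigma\in L^2$.

*Step 1. Duality.* Let $\mathcal L_0$ be the part of $\mathcal L$ that is linear in $\psi$. The functional
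$$\mathcal H(\xi,\zeta)=\iint\big(g|\xi|^2+a(e^\zeta-1)\big)$$
is convex and continuous on $C(\bar Q)^{d+1}$. It dominates $\mathcal L_0(\psi)-A$ on the convex cone of pairs $(-\nabla\psi,\psi)$. The Hahn–Banach theorem gives a continuous affine function between the two. Its linear part is a pair of measures $(w,J)$ with
$$\mathcal H^*(w,J)\le A,\qquad\mathcal L_0(\psi)\le\iint(J\psi-w\cdot\nabla\psi).$$
The conjugate $\mathcal H^*$ is the integral in (1.4) for absolutely continuous pairs with $J\ge0$, and is infinite otherwise [18].

Put $F=gb+w$. For $t<0$, set $g=\rho=\rho_0$, $F=\nabla\rho_0$ and $J=0$. Then
$$\partial_tg\ge\Delta g-\nabla\cdot F-J\quad\text{on }(-\infty,T)\times\mathbb T^d. \tag{3.4}$$
The functions $|F|^2/g$, $J\log J$ and $J\log a$ are integrable on $Q$, because $g,b\in L^3$ and $a\in L^2$.

*Step 2. Smoothing.* For small $s>0$, replace $(g,\sigma,F,J)$ by $(1-2s)(g,\sigma,F,J)+(s,s,0,0)$. Then mollify in space and time at scale $\eta$, using only past times. This preserves (3.4) and the total mass. The cost is the integral of
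$$\tfrac14\big(|F|^2/g-2F\cdot b+g|b|^2\big)+J\log J-J\log a-J+a,$$
where $a$ and $b$ are recomputed from the new $g,\sigma$.

Let $\eta\to0$. Jensen's inequality handles $|F|^2/g$ and $J\log J$. Fatou's lemma handles $-J\log a$, since $a\ge\chi s^2$ and $J$ converges in $L^1$. The other terms converge strongly.

Now let $s\to0$. The new $a$ is at least $(1-2s)^2$ times the old one, and $|F|^2/g$ does not increase. So the upper limit of the cost is at most $A$.

*Step 3. Restoring the equality.* For these smooth functions, take a smooth $r\ge(J/g-\chi\sigma)_+$ that is uniformly close to the right side. Solve
$$\partial_tg'=\Delta g'-\nabla\cdot(g'F/g)-g'\big(\chi(\rho-g')+r\big),\qquad g'(0)=g(0).$$
Since $g$ is a supersolution, $0<g'\le g$. Put $\sigma'=\rho-g'\ge\sigma$, $F'=g'F/g$ and $J'=g'(\chi\sigma'+r)$. The quadratic cost does not increase. Since $\Lambda(y+r|y)$ decreases in $y$,
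$$\Lambda(J'|\chi g'\sigma')=g'\Lambda(\chi\sigma'+r|\chi\sigma')\le g\Lambda(\chi\sigma+r|\chi\sigma)\le\Lambda(J|\chi g\sigma)+o(1).$$

*Step 4. The initial layer.* We have $\sigma'(0)=s$, and $g'(0)\to\rho_0$ smoothly as $s,\eta\to0$. Delay these functions by $2t_0$. On $[t_0,2t_0]$, with $\zeta=(t/t_0-1)^{4d}$, use
$$g=(1-\zeta)\rho_0+\zeta g'(0),\quad\sigma=s\zeta,\quad J=s\dot\zeta,\quad F=\nabla g+\nabla\Phi*(\partial_tg+J).$$
On $[0,t_0]$, use the values prescribed above. This gives a regular state. The added cost is at most $Ct_0+o(1)$ as $s,\eta\to0$. Letting $t_0\to0$ last, we obtain regular states with $\limsup\mathcal A\le A$, whose densities converge as stated.

*Step 5. Proof of $I\le I_*$.* Along this sequence, $w_n$ and $J_n$ are uniformly integrable. By Duhamel's formula, $g_n$ is relatively compact in $L^1(Q)$. Since $g_n\le\rho_n$, it is also relatively compact in $L^p(Q)$. A subsequence therefore converges to a state with density $\rho$. Its cost is at most $A$, by convexity of the integrand in $(g,w,J,a)$. $\square$

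## 4 Free transport of point masses

In Sections 4 and 5, $E$ is a fixed continuous vector field on $\bar Q$ that is Lipschitz in $x$. A *configuration* is a finite sum $A=\sum\mu_i\delta_{a_i}$ with distinct $a_i$ and $\mu_i>0$. Total masses will be bounded. The force on an atom is $F_i=\sum_{l\ne i}\mu_lK(a_i-a_l)$. We allow two kinds of *moves*.

In a **flight**, the atoms follow Lipschitz paths without meeting. The masses satisfy $\dot\mu_i=\lambda_i(t)\mu_i$, with bounded growth rates $\lambda_i\ge0$. The cost is
$$\int\sum_i\mu_i|\dot a_i-F_i-E(t,a_i)|^2dt.$$

In a **merger** of duration $\tau$, the atoms are divided into groups $G$, possibly singletons. Each group is lifted to $\mathbb R^d$ and has a target $b_G$, with $\operatorname{diam}(G\cup\{b_G\})\le1/8$. Put $C_G(s)=(1-s)\operatorname{conv}G+sb_G$. We require
$$D_{GG'}:=\min_{0\le s\le1}\operatorname{dist}_{\mathbb T^d}\big(C_G(s),C_{G'}(s)\big)>0\qquad(G\ne G').$$
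Each group is replaced by one atom at $b_G$, carrying its total mass $\mu_G$. The cost is
$$\frac1\tau\sum_G\sum_{i\in G}\mu_i|a_i-b_G|^2+\tau(1+\mathcal F)^2,\qquad\mathcal F=\max_G\sum_{G'\ne G}\mu_{G'}D_{GG'}^{1-d}. \tag{4.1}$$
The intermediate configurations of a merger are all those obtained by moving atoms within the sets $\operatorname{conv}(G\cup\{b_G\})$.

We will use two simple facts. First, suppose the targets are fixed and distinct, and every atom is within distance $r$ of its target. Then the merger with $\tau=r$ has cost $O(r)$. We call this a *small merger*. Second, for fixed paths, groups and targets, the cost is continuous in the masses.

A *dust* of a bounded density $\sigma$ is a sequence of configurations $A_k\rightharpoonup\sigma$ whose atoms are $h_k$-separated and have masses at most $Ch_k^d$, for some $h_k\to0$. For a dust,
$$\sum_{0<|a_l-a_i|<r}\mu_l|a_i-a_l|^{1-d}\le Cr,\qquad\text{and hence}\qquad\max_i|F_i-K*\sigma(a_i)|\to0. \tag{4.2}$$

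**Proposition 4.1.** *Let $\sigma,f$ be smooth, with $\sigma\ge3c_*>0$, $\int f=0$ and $\|f\|_\infty\le c_*/4$. Every dust of $\sigma$ can be turned into a dust of $\sigma+f$ by finite sequences of moves without growth, whose total durations and costs tend to zero. All intermediate configurations are within distance $C(d,c_*,|\sigma|)\|f\|_\infty+o(1)$ of $\sigma$.*

The mechanism is contained in the next lemma. Consider strictly increasing sequences $y_i=i/n+u_i$, $i\in\mathbb Z$, where $u$ is $n$-periodic with mean zero. We use the norm $\|u\|^2=\frac1n\sum_{i=1}^nu_i^2$, and gradients are taken for this norm. For $m>0$ and $c_0=\chi/|\mathbb S^{d-1}|$, put
$$U(u)=\frac{c_0m}{(d-2)n^2}\sum_{i=1}^n\sum_{l=1}^{n-1}(y_{i+l}-y_i)^{2-d}.$$
Place atoms of mass $m/n$ at the points $y_i$ of a coordinate circle in $\mathbb T^d$. By Lemma A.1, their mutual forces are tangent to the circle and equal $(\nabla U)_i+O(m)$.

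**Lemma 4.2.** *Fix $m,\tau>0$. Every such sequence $u^0$ can be reached from $u=0$ in time $\tau$ by a Lipschitz path of such sequences, with $\|u\|\le\|u^0\|$ and*
$$\int_0^\tau\|\dot u-\nabla U(u)\|^2dt\to0\qquad(n\to\infty),$$
*uniformly in $u^0$.*

*Proof. Step 1. Coercivity.* The oscillation of $u$ is less than $1$, so $\|u\|\le1$. Suppose $\|u\|\ge\eta$, and let $l\le\eta n/4$. Choose $b<a<b+n$ with $u_a-u_b\ge\eta$. Monotonicity gives $u_{a+r}\ge u_a-r/n$ and $u_{b-r}\le u_b+r/n$ for $r\ge0$. Hence
$$2\sum_{i=1}^n|u_{i+l}-u_i|\ge\sum_{i=b-l+1}^{a-1}(u_{i+l}-u_i)=\sum_{r=0}^{l-1}(u_{a+r}-u_{b-r})\ge\frac{l\eta}2 .$$
So the numbers $e_i=n(u_{i+l}-u_i)/l>-1$ have mean zero, and $\frac1n\sum|e_i|\ge\eta/4$. The Bernoulli and Cauchy–Schwarz inequalities give
$$\frac1{(d-2)n}\sum_i\big((1+e_i)^{2-d}-1\big)\ge\frac1n\sum_i\frac{e_i^2}{1+e_i}\ge\frac{\eta^2}{16}.$$
The other values of $l$ contribute nonnegative terms to $U(u)-U(0)$. Since $d\ge3$,
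$$U(u)-U(0)\ge\frac{c_0m\eta^2}{16}\sum_{l\le\eta n/4}\frac1l\longrightarrow\infty. \tag{4.3}$$

*Step 2. The reversed path.* Solve
$$\dot u=-\nabla U(u)-\omega,\qquad\omega=\frac u{\tau-t},\qquad u(0)=u^0.$$
The mean stays zero. By convexity, $\langle\nabla U(u),u\rangle\ge U(u)-U(0)\ge0$. So $U$ decreases along the solution, and no points meet. Moreover,
$$\frac d{dt}\|\omega\|^2\le-2\tau^{-2}\big(U(u)-U(0)\big).$$
Thus $\|\omega\|\le\|u^0\|/\tau$, $u(\tau)=0$, and $\int_0^\tau(U(u)-U(0))\,dt\le1/2$. By (4.3), $\|u\|\to0$ in measure on $(0,\tau)$, uniformly in $u^0$. Bounded convergence gives $\int_0^\tau\|\omega\|^2dt\to0$. Now reverse time. $\square$

*Proof of Proposition 4.1.* By averaging successively in each coordinate, write $f=f_1+\dots+f_d$, where $\int f_i\,dx_i=0$. The terms and their partial sums are bounded by $2\|f\|_\infty$. It therefore suffices to treat the case
$$\sigma\ge2c_*,\qquad\|f\|_\infty\le c_*/2,\qquad\int f\,dx_1=0.$$

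Write $x=(x_1,x')$. Let $1/\ell$ and $n\gg1/\ell$ be powers of two. The *tubes* are the sets $\mathbb T\times(x_0'+[0,\ell/2]^{d-1})$, with $x'_0\in\ell\mathbb Z^{d-1}$. A *ring* at $x'$ consists of $n$ equal atoms at the points $(i/n,x')$.

We define a configuration $B$. Divide the cross-section of each tube into cubes of side $1/n$. Put equal rings at their centers, with total mass $m=c_*\ell^{d-1}$ per tube. In each half-open cube of the grid $\ell\mathbb Z^d$, put one more atom at the local position $(0,\frac34\ell,\dots,\frac34\ell)$. Its mass is the integral of $\sigma-c_*$ over the cube. We call these atoms *spectators*.

The measures $B$ and $\sigma$ give the same mass to each grid cube, so $W_2(\sigma,B)\le C\ell$. The tube atoms are $1/n$-separated with masses $O(n^{-d})$. The spectators have masses $O(\ell^d)$ and are at distance at least $\ell/4$ from all other atoms. Hence, uniformly in $\ell$ and $n$,
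$$\max_b\sum_{b'\ne b}\mu_{b'}|b-b'|^{1-d}\le C. \tag{4.4}$$

*Step 1. From the dust to $B$.* By Kantorovich duality, the optimal map $\mathsf T$ from $\sigma$ to $B$, lifted to $\mathbb R^d$, sends $x$ to an atom $b$ that minimizes $|x-b|^2-\varphi_b$, for suitable periodic weights $\varphi_b$. Its cells are convex polyhedra, and $\mathsf T$ is monotone. For $\mathsf T_s=(1-s)\mathrm{id}+s\mathsf T$, it follows that
$$|\mathsf T_sx-\mathsf T_sy|\ge\max\big\{(1-s)|x-y|,\ s|\mathsf Tx-\mathsf Ty|\big\}. \tag{4.5}$$
If $|\mathsf Tx-x|=r$, monotonicity gives $|\mathsf Ty-y|\ge r/4$ for all $y$ within distance $r/8$ of $(x+\mathsf Tx)/2$. Since $\sigma\geq2c_*$ and $W_2\le C\ell$, we get $\sup|\mathsf T-\mathrm{id}|\to0$ as $\ell\to0$.

Move the atoms of $A_k$ along $\mathsf T_s$, $0\le s\le\frac12$, in time $\ell$. The forces are bounded, by (4.2) and (4.5). Then merge the atoms of each cell into its point $b$, again in time $\ell$. By (4.5), $D_{GG'}\ge\frac12|b-b'|$, so $\mathcal F\le C$ by (4.4).

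As $k\to\infty$, the upper limit of the cost is at most $C\ell$, and the final masses tend to those of $B$. By continuity in the masses, we may design the remaining moves for $B$ itself. The spectators stay fixed from now on.

*Step 2. One ring in each tube.* Suppose the rings sit at the centers of congruent dyadic boxes that tile the cross-sections and have sides $h$ or $2h$. Choose a direction $e$ in which the side is $h$, and pair adjacent boxes in that direction. The two rings of a pair are at $x'\pm ye$, initially with $y=h/2$.

By Lemma A.1(iii), a ring exerts no force on its own atoms. Its partner pulls all its atoms toward itself along $e$, with the same strength $F(y)\ge0$. We move all pairs according to
$$\dot y=-F(y)-\tfrac12 .$$
In time less than $h$, the value of $y$ becomes as small as we wish. We finish with a small merger.

The remaining forces are bounded. Indeed, each ring has mass at most $Ch^{d-1}$. At transversal distance $D\ge1/n$, it exerts a force at most $Ch^{d-1}D^{2-d}$. Different pairs are at least $h$ apart, so these bounds have a bounded sum. The forces on and from the spectators are bounded in the same way.

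This stage thus has duration and cost $O(h)$, and it doubles one side of the boxes. Summing over the directions and over dyadic $h$, we reach one ring of mass $m$ in each tube, with total duration and cost $O(\ell)$.

*Step 3. Rearranging each ring.* For the ring at $x'$, let $Y$ be the inverse of the function $y\mapsto\int_0^y(1+f(s,x')/c_*)\,ds$. Define targets
$$y_i^*=\ell\big\lfloor Y((i+i_0)/n)/\ell\big\rfloor+\theta .$$
Changing the integer $i_0$ by one changes the mean of $y^*_i-i/n$ by $1/n$. We can therefore choose $i_0$ and $|\theta|\le1/n$ so that this mean vanishes. Then $|y_i^*-i/n|\le2(\|f\|_\infty/c_*+\ell)$.

Apply Lemma 4.2, with $\tau=\ell$, to an arbitrarily small perturbation of $y^*$ that is strictly increasing and has the same mean. Finish with a small merger. The forces between different tubes, and those involving spectators, are $O(|\log\ell|)$. This follows by summing $mD^{1-d}$ over the tubes. So for $n$ large in terms of $\ell$, the cost is $O(\ell\log^2\ell)$.

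The final atoms are $\ell/2$-separated and have masses $O(\ell^d)$. As $\ell\to0$, they converge weakly to $(\sigma-c_*)+(c_*+f)=\sigma+f$. The root mean square displacement never exceeds $C\|f\|_\infty+o(1)$. We conclude by letting $\ell=\ell_k\to0$ slowly enough. $\square$

## 5 Construction of the condensate

In this section we construct weakly continuous, nonnegative, measure-valued solutions of
$$\partial_t\sigma=\Delta\sigma-\nabla\cdot\big(\sigma(K_\varepsilon*\sigma+E+\alpha)\big)+S. \tag{5.1}$$
Their *energy* is the integral of $|\alpha|^2\sigma$. We often write $\sigma$ as a sum of projections of measures on $\mathbb R^d$, each with its own control. Then $\alpha$ is the weighted mean of these controls. By convexity, its energy is at most the sum of their energies.

### 5.1 Grains follow point masses

A *cloud* over $A=\sum\mu_i\delta_{a_i}$ is a family $\sigma^\varepsilon=\sum\nu_i^\varepsilon$ of the following form. The *grain* $\nu_i^\varepsilon$ is the projection of $\mu_i\pi_i^\varepsilon(\cdot-a_i)$, where $\pi_i^\varepsilon$ is a centered probability measure on $\mathbb R^d$. For some $\theta\in(0,1]$,
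$$\int|y|^{2n}d\pi_i^\varepsilon\le C_nR^{2n}\quad\text{for all }n\geq1,\qquad R=\varepsilon^\theta. \tag{5.2}$$

**Lemma 5.1.** *Fix a cloud over $A$ and a finite sequence of moves starting at $A$. There are solutions $\sigma^\varepsilon=\sum\nu_i^\varepsilon$ of (5.1) starting at this cloud, with $S=\sum\lambda_i\tilde\nu_i^\varepsilon$ in flights and $S=0$ in mergers. At the end of each move they form a cloud over the new configuration. The upper limit of their energy is at most $C$ times the cost of the moves. Uniformly in time, they are within distance $o(1)$ of an intermediate configuration at that time.*

*Proof. Step 1. Flights.* With $k_\varepsilon$ from Lemma A.1, let
$$\hat K(y)=-y\max\{k_\varepsilon(|y|),R^{-2}\}.$$
This kernel is odd and globally Lipschitz. Evolve each $\pi_i$ by
$$\partial_t\pi_i=\Delta\pi_i-\nabla\cdot(\pi_i\,\mu_i\hat K*\pi_i)+\lambda_i(j_\varepsilon*\pi_i-\pi_i).$$
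This is the equation of a McKean–Vlasov diffusion with Lipschitz coefficients and bounded jumps. It has a global solution, which stays centered.

Let $M=\int|y|^{2n}d\pi_i$. Symmetrize the interaction term. Since $|y|^{2n}$ is convex, we obtain an upper bound by replacing $\hat K(y)$ with $-R^{-2}y$. Thus
$$\dot M\le C_nM^{1-1/n}-2n\mu_iR^{-2}M+C_n(M+\varepsilon^{2n}),$$
and (5.2) persists.

The sum of the grains solves (5.1) if grain $i$ uses, at the point $a_i+y$, the control
$$\dot a_i+\mu_i\hat K*\pi_i(y)-(K_\varepsilon*\sigma+E)(a_i+y). \tag{5.3}$$
Put $R_1=R^{3/4}$. By (5.2), the part of $\pi_i$ outside $B_{R_1}$ has mass and second moment smaller than every power of $\varepsilon$. On $B_{2R_1}$ we have $\hat K=K^0_\varepsilon$ for small $\varepsilon$, because $3d/4>2$.

Suppose that the atoms are at least $R^{1/(2d)}$ apart. Then (5.3) differs from $\dot a_i-F_i-E(t,a_i)$ by $O(R_1R^{-1/2})=o(1)$ on $B_{R_1}$. Elsewhere the difference is at most $C\varepsilon^{-d}(1+|y|)$. So the difference tends to zero in $L^2(\pi_i)$. In a fixed flight the separation holds for small $\varepsilon$, and the claim follows.

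*Step 2. Mergers.* In each group, move the atoms by
$$\dot a_i=\sum_{l\in G,\,l\ne i}\mu_lK^0(a_i-a_l)-\frac{a_i-b_G}{\tau-t},$$
and move the grains as in Step 1. Whenever two atoms are within distance $R^{1/(2d)}$, replace them by one atom at their barycenter. Regard their grains as a single grain, and replace $R$ by $R^{1/(2d)}$ for all grains. This preserves (5.2) and does not change $\sigma^\varepsilon$. The number of such replacements is bounded independently of $\varepsilon$.

The points $y_i=(a_i-b_G)/(1-t/\tau)$ solve
$$\dot y_i=(1-t/\tau)^{-d}\sum_{l\in G,\,l\ne i}\mu_lK^0(y_i-y_l).$$
Their convex hull and the sum $\sum\mu_i|y_i|^2$ do not increase, also at the replacements. Hence the group stays in $C_G(t/\tau)$. For small $\varepsilon$, different groups never join, and each group becomes one atom before time $\tau$. This atom arrives at $b_G$. Finally,
$$\dot a_i-F_i-E=-y_i/\tau+O(1+\mathcal F),$$
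so the energy is bounded by a multiple of (4.1), up to $o(1)$. $\square$

### 5.2 Creation of the grains

**Lemma 5.2.** *Fix a time interval and a large integer $k$. For small $m>0$, there are solutions of (5.1) on this interval, with $S=0$, that lead from the constant density $m$ to a cloud over $mk^{-d}\sum_{a\in k^{-1}\mathbb Z^d/\mathbb Z^d}\delta_a$. The upper limit of their energy is at most $C_km\log(1/m)$.*

*Proof.* Consider a grain $\mu\pi$ on $\mathbb R^d$, transported with velocity $u$. Under its own force $K^0$, it needs the control $u+\nabla\log\pi-\mu K^0*\pi$.

*Step 1. Collapse of a unit mass.* We smooth the edge of the collapsing uniform ball of the inviscid equation [1]. For $s=1-\chi t\in(0,1]$, define a radial density $\pi$ as follows. The centered ball containing mass $\xi\in[0,1]$ has volume
$$v(s,\xi)=s\xi+s^{1+a}\Theta(\xi),\qquad\Theta(\xi)=1-(1-\xi)^{1/4},\qquad a=\tfrac23\big(1-\tfrac2d\big).$$
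Then $\Theta\le\xi$, $s\xi\le v\le2s\xi$, and $\pi=1/v_\xi\le1/s$. The density vanishes continuously at the edge of its support.

Let $\Sigma\asymp(s\xi)^{1-1/d}$ be the area of the corresponding sphere. The radial velocity is $-\chi v_s/\Sigma$, and the radial force is $-\chi\xi/\Sigma$. Hence
$$|u-K^0*\pi|^2\le Cs^{2a-2+2/d}.$$
Also $|\nabla\log\pi|=\Sigma v_{\xi\xi}/v_\xi^2$, and so
$$\int|\nabla\log\pi|^2\pi\le Cs^{-2/d}\int_0^1\frac{s^{2a}x^{-7/2}}{(1+s^ax^{-3/4})^4}dx\le Cs^{-2/d-4a/3}.$$
The two exponents are $-1+\frac13(1-\frac2d)$ and $-1+\frac19(1-\frac2d)$. Both exceed $-1$, so the collapse has finite energy $C_0$.

For the mass $\mu=mk^{-d}$, dilate space by $L=\mu^{1/(d-2)}$ and time by $L^2$. The energy becomes $C_0\mu$.

*Step 2. Preparation.* Let $P$ be the profile at $s=1$, and let $P_r$ be its dilation by $r$. Choose $r_0=c/k$ so that $P_{r_0}$ is supported in $B_{1/(4k)}$. Put $P^k=k^{-d}\sum_aP_{r_0}(\cdot-a)$.

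First follow the densities $m(\zeta+(1-\zeta)P^k)$, where $\zeta=(1-k^2t)^2$, with the flux $m\dot\zeta\,\nabla\Phi*(1-P^k)$. The ratio $\dot\zeta^2/\zeta$ is bounded, and the Fisher information is convex. So this costs at most $C_km$.

Next let each grain be $\mu P_r$, with $\dot r=-1/r$, from $r=r_0$ down to $r=L$. The velocity and the grain's own force are $O(1/r)$, and the Fisher information is $O(r^{-2})$. This costs $C\mu\log(r_0/L)$ per grain.

*Step 3. Conclusion.* Run the collapse of Step 1 until $s=\varepsilon^{1/2}$. Replacing $K^0$ with $K_\varepsilon^0$ changes the force by at most $C\varepsilon\|\pi\|_\infty\to0$. The other grains, the smooth part $K^1$ and the field $E$ contribute bounded forces. We obtain a cloud with $\theta=1/(2d)$, in time $O(k^{-2})$. For the remaining time we hold the atoms fixed by Lemma 5.1, at cost $O(m)$. $\square$

### 5.3 The condensate of a regular state

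Fix a regular state $(\bar g,\bar\sigma,\bar w,\bar J)$ with density $\bar\rho$, and take $E=K*\bar g$.

**Proposition 5.3.** *There are solutions $(\sigma^\varepsilon,\alpha^\varepsilon,S^\varepsilon)$ of (5.1) on $[0,T]$, with $S^\varepsilon$ bounded and smooth in $x$, such that the following hold as $\varepsilon\to0$.*

*(i) The energy tends to zero, $\mathsf D(\sigma^\varepsilon,\bar\sigma)\to0$, and $\sigma^\varepsilon$ is a constant on $[0,t_0/2]\times\mathbb T^d$.*

*(ii) $S^\varepsilon=0$ for $t\le t_0$. For $t>t_0$, with $C$ independent of $\varepsilon$,*
$$0\le S^\varepsilon\le\frac C{t-t_0}\tilde\sigma^\varepsilon,\qquad\int S^\varepsilon dx\le C(t-t_0)^{4d-1}.$$

*(iii) $S^\varepsilon\rightharpoonup\bar J$ as measures, and $\limsup\iint S^\varepsilon\log(S^\varepsilon/\tilde\sigma^\varepsilon)\le\iint\bar J\log(\bar J/\bar\sigma)$.*

*Proof.* Take $t_0<t_*<t_1<2t_0$ and a large integer $k$. Recall that $\bar\sigma$ is constant in space for $t\le2t_0$.

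Start with the constant $m=\bar\sigma(t_*)$, and apply Lemma 5.2 on $[t_0/2,t_0]$. Hold the atoms fixed until $t_1$, with growth rate $0$ before $t_*$ and $\bar J/\bar\sigma$ afterwards. This flight costs at most $C\bar\sigma(t_1)$. As $k\to\infty$, the configurations at time $t_1$ form a dust of $\bar\sigma(t_1)$. They do not depend on $t_*$.

Partition $[t_1,T]$ by times $s_l$ with mesh $\tau$, including the time $2t_0$. On each $[s_l,s_{l+1})$, solve
$$\partial_t\sigma^\tau+\nabla\cdot(\sigma^\tau K*\bar\rho)=\bar J,\qquad\sigma^\tau(s_l)=\bar\sigma(s_l).$$
Then $\sigma^\tau-\bar\sigma=O(\tau)$ uniformly. The two densities have the same mass, because $\frac d{dt}\int\bar\sigma=\int\bar J$.

On each interval use the flight
$$\dot a_i=K*\bar\rho(t,a_i),\qquad\lambda_i=(\bar J/\sigma^\tau)(t,a_i).$$
The flow is bi-Lipschitz, so it carries a dust of $\bar\sigma(s_l)$ into a dust of $\sigma^\tau(t)$, uniformly in $t$. By (4.2), the total cost of these flights tends, as $k\to\infty$, to
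$$\int_{t_1}^T\!\!\int\sigma^\tau|K*(\bar\sigma-\sigma^\tau)|^2=O(\tau^2).$$
At each interior time $s_l$, first apply Proposition 4.1 with $f=\bar\sigma(s_l)-\sigma^\tau(s_l-)$. This is allowed for small $\tau$, since $\bar\sigma$ is bounded below on $[t_1,T]$. Its duration and cost vanish as $k\to\infty$. The flight occupies the rest of the interval.

Realize all these moves by Lemma 5.1. For small $\tau$ we have $\lambda_i\le2\sup_x\bar J/\bar\sigma\le C/(t-t_0)$. For large $k$ and $t\ge t_*$, the total mass is at most $2|\bar\sigma(t)|$. This gives (ii). By Jensen's inequality,
$$\int S\log(S/\tilde\sigma)\,dx\le\sum_i\mu_i\lambda_i\log\lambda_i.$$
We obtain (i) and (iii) by letting, in this order,
$$\varepsilon\to0,\qquad t_*\to t_0,\qquad k\to\infty,\qquad\tau\to0,\qquad t_1\to t_0.$$
A diagonal choice of the parameters finishes the proof. $\square$

## 6 Construction of the gas

**Proposition 6.1.** *For every regular state with density $\bar\rho$ and cost $\mathcal A$, there are $\varepsilon$-paths starting at $\rho_0$ with $\mathsf D(\rho^\varepsilon,\bar\rho)\to0$ and $\limsup\mathcal E\le\mathcal A$.*

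*Proof.* Take $\sigma$ and $S$ from Proposition 5.3, and omit the index $\varepsilon$. Put $\bar\alpha=\bar w/\bar g$, $\bar v=K*\bar\rho+\bar\alpha$, and
$$e=K_\varepsilon*\sigma-K*\bar\sigma,\qquad v=\bar v+e,\qquad c=\chi(\tilde\sigma-\bar\sigma)+\bar J/\bar g .$$
By (i), $e\to0$ in $L^\infty_tL^r_x$ for $r<d/(d-1)$.

*Step 1. The forward equation.* Let
$$\partial_tq=\Delta q-\nabla\cdot(qv)-cq,\qquad q(0)=\rho_0.$$
The singular terms cancel in $\nabla\cdot v+c$. Indeed, with $\bar c=\nabla\cdot\bar v+\bar J/\bar g$,
$$\nabla\cdot v+c=\bar c+\chi(|\sigma|-|\bar\sigma|)=\bar c+o(1).$$
The maximum principle gives $C^{-1}\le q\le C$. The bounded function $u=q-\bar g$ vanishes at $t=0$ and solves
$$\partial_tu+v\cdot\nabla u-\Delta u+\bar cu=-e\cdot\nabla\bar g+o(1).$$
Multiply by $u$, and use $-\nabla\cdot v\ge\chi\tilde\sigma-C$. Gronwall's inequality gives
$$\sup_t\|u\|_{L^2}^2+\iint|\nabla u|^2+\iint\tilde\sigma u^2\to0. \tag{6.1}$$

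*Step 2. The backward equation.* Let $h>0$ solve
$$\partial_th+\Delta h+v\cdot\nabla h-ch+S/q=0,\qquad h(T)=h_T:=\frac{1-|\sigma(T)|}{\int q(T)} .$$
Note that $h_T\to1$. The gas is $g=qh$. It satisfies
$$\begin{aligned}\partial_tg&=\Delta g-\nabla\cdot\big(g(v+2\nabla\log h)\big)-S\\&=-\Delta g+\nabla\cdot\big(g(2\nabla\log q-v)\big)-S.\end{aligned} \tag{6.2}$$
In particular, $|g|+|\sigma|=1$ at all times.

For $L\ge1$, write $S=S'+S''$, where $S''=S1_{\{t\le t_0+1/L\}}$. Split $h=h'+h''$ accordingly, with $h''(T)=0$. By (ii), $S'/q\le CL\tilde\sigma$. Since $c\ge\chi\tilde\sigma-C$, the maximum principle gives $h'\le CL$. Also
$$\int qh''dx\le\iint S''\le CL^{-4d}.$$
Thus $\int(g-CL)_+dx\le CL^{-4d}$ for all $L\geq1$. It follows that $g$ is bounded in $L^\infty_tL^{4d}_x$.

The second line of (6.2) now shows that $g$ is equicontinuous in time for the weak topology. By (6.1), $\nabla\log q\to\nabla\log\bar g$ in $L^2$. So every limit $g_*$ solves
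$$\partial_tg_*=-\Delta g_*+\nabla\cdot\big(g_*(2\nabla\log\bar g-\bar v)\big)-\bar J,\qquad g_*(T)=\bar g(T).$$
This is a well-posed linear terminal value problem, and $\bar g$ solves it. Hence $g_*=\bar g$. Since $4d>d$, we conclude that
$$\mathsf D(g,\bar g)\to0,\qquad\|K_\varepsilon*g-K*\bar g\|_{L^\infty(Q)}\to0. \tag{6.3}$$

*Step 3. The cost of condensation.* The equations for $g$ and $h$ give
$$\frac d{dt}\int g\log h=\int\big(g|\nabla\log h|^2-S\log h+cg-S\big).$$
At time $T$, the integral $\int g\log h$ tends to zero. At time $0$,
$$-\int qh\log h\le\int q(1-h)=|\sigma(0)|\to0.$$
Apply the inequality $S\log h+S-ah\le S\log(S/a)$ with $a=\chi q\tilde\sigma$. We obtain
$$\iint g|\nabla\log h|^2\le\iint\Big(S\log\frac S{\tilde\sigma}-S\log(\chi q)-\big(\bar J/\bar g-\chi\bar\sigma\big)g\Big)+o(1).$$
For every $L$, we have $\iint S|u|\le CL\iint\tilde\sigma|u|+CL^{-4d}$. By (6.1), we may therefore replace $q$ with $\bar g$ in the logarithm. Then (iii) and (6.3) yield
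$$\limsup\iint g|\nabla\log h|^2\le\iint\Lambda(\bar J\,|\,\chi\bar g\bar\sigma). \tag{6.4}$$

*Step 4. The full path.* The sources in (5.1) and (6.2) cancel, so $\rho^\varepsilon=g+\sigma$ is an $\varepsilon$-path. Put $e'=K*\bar g-K_\varepsilon*g$, which tends to zero uniformly. The condensate uses the control $\alpha^\varepsilon+e'$, whose energy vanishes. The gas uses the control $\bar\alpha+2\nabla\log h+e'$.

The cross term in the energy of the gas tends to zero, because $g\nabla\log h=\nabla g-g\nabla\log q$ tends to zero against piecewise smooth fields. By (6.4), the upper limit of the energy on $[t_0/4,T]$ is at most
$$\frac14\int_{t_0/4}^T\!\int\bar g|\bar\alpha|^2+\iint\Lambda(\bar J\,|\,\chi\bar g\bar\sigma).$$

It remains to correct the initial value. On $[0,t_0/2]$ we have $v=\nabla\log\rho_0$ and $S=0$, and $c$ is a constant tending to zero. Interior parabolic estimates and (6.3) give $\rho^\varepsilon(t_0/4)\to\rho_0$ in $C^1$.

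On $[0,t_0/4]$, replace $\rho^\varepsilon$ by the linear interpolation between $\rho_0$ and $\rho^\varepsilon(t_0/4)$, with the control
$$\rho\alpha=\nabla\rho-\rho K_\varepsilon*\rho+\nabla\Phi*\partial_t\rho.$$
Its energy tends to $\frac14\int_0^{t_0/4}\int\bar g|\bar\alpha|^2$. $\square$

## 7 The proofs of Theorems 1.1–1.3

*Proof of Theorem 1.1.* Define $V$ first as an infimum. It is finite, as the choice $\rho\equiv\rho_0$ shows. For a regular state, Proposition 6.1 and Lemma 2.1 give
$$\limsup_NV_{N,\delta}\le\mathcal A+\kappa\|j_\delta*\bar\rho-z\|_p^p.$$
Let $\delta\to0$ and use Proposition 3.2. This gives $\limsup_\delta\limsup_NV_{N,\delta}\le V$.

For the converse, choose $\delta_n\to0$ and $N_n\to\infty$ such that
$$V_{N_n,\delta_n}\to V_-:=\liminf_\delta\liminf_NV_{N,\delta},$$
and take almost optimal controls. Apply Lemma 2.2. By the law of large numbers, we may shrink $\Omega_{N_n}$ so that $\mathsf d(\mu_{N_n}(0),\rho_0)\to0$ uniformly on it, while its probability still tends to one. For each $n$, pick an outcome in this event for which
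$$\mathcal E(\hat\rho_n,\hat\alpha_n)+H(\hat\rho_n(0)|\rho_0)+\kappa\|j_{\delta_n}*\mu_{N_n}-z\|_p^p\le V_-+o(1).$$
Along a subsequence, $j_{\delta_n}*\mu_{N_n}$ converges weakly in $L^p(Q)$ to some $\rho\in\mathbb X$, and $\hat\rho_n\rightharpoonup\rho$. Propositions 3.1 and 3.2 give $I(\rho)+\kappa\|\rho-z\|_p^p\le V_-$. So $V_-=V$, and $\rho$ is a minimizer. $\square$

*Proof of Theorem 1.2.* We use Girsanov's theorem under a finite entropy condition [15], in two forms. First, the law $P'$ of a controlled system satisfies $H(P'|P_N)\le N\mathbb E\mathcal E_N$. Second, every $P'$ with finite relative entropy is the law of a controlled system with some initial law $\Pi_N$, for which
$$H(P'|P_N)=H(\Pi_N|\rho_0^{\otimes N})+N\mathbb E\mathcal E_N. \tag{7.1}$$

Let $B_r=\{\mathsf D(\mu_N,\rho)<r\}$. Suppose $I(\rho)<A$. Propositions 3.2 and 6.1 and Lemma 2.1 give laws $P'_N$ with $P'_N(B_r)\to1$ and $H(P_N'|P_N)\le NA$ for large $N$. The entropy inequality gives
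$$-\log P_N(B_r)\le\frac{NA+\log2}{P'_N(B_r)}.$$
This proves the lower bound on the probability.

Conversely, suppose that $P_{N_n}(B_{r_n})\ge e^{-N_nA}$ for some $r_n\to0$ and $N_n\to\infty$. The law conditioned on $B_{r_n}$ has relative entropy at most $N_nA$. Apply (7.1) and Lemma 2.2, and pick outcomes as above. We obtain paths with $\mathsf D(\hat\rho_n,\rho)\to0$ and $\mathcal E+H(\hat\rho_n(0)|\rho_0)\le A+o(1)$. Propositions 3.1 and 3.2 give $I(\rho)\le A$. $\square$

*Proof of Theorem 1.3.* The choice $\sigma=J=0$ shows that $I\le I_{KS}$.

(a) Put $\eta=\|\psi_0\|_{C^2}$ and $\psi=\psi_0+\eta e^{M(T-t)}\ge0$. For any state with density $\rho$, and with $b=K*\rho$,
$$\partial_t\sigma=\Delta\sigma-\nabla\cdot(\sigma b-2\rho\nabla\psi-w)+J,\qquad\sigma(0)=0.$$
Test with $\psi$, and use $\sigma\psi\ge0$ and (3.1). We get
$$\mathcal A\ge\iint\rho|\nabla\psi_0|^2-\iint\sigma\big(\partial_t\psi+\Delta\psi+b\cdot\nabla\psi+\chi g(e^\psi-1)\big).$$
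If $\psi\le1$, the last bracket is at most $(C-M)\eta e^{M(T-t)}$, where $C=C(d,\chi,\|\rho\|_\infty)$. Take $M=C$ and $\eta\le e^{-MT}/2$. Then $\mathcal A\ge\iint\rho|\nabla\psi_0|^2\ge I_{KS}(\rho)$.

(b) Solve $\dot\zeta=\chi\zeta(1-\zeta)+1/\tau$ with $\zeta(0)=0$, until $\zeta=1$. This happens before time $\tau$. Afterwards keep $\zeta=1$. Take
$$g=(1-\zeta)\rho_0,\qquad J=\dot\zeta\rho_0,\qquad w=(1-\zeta)(\nabla\rho_0-\rho_0K*\rho_0).$$
This defines a state with density $\rho$. Its cost is finite, and it does not depend on $T$ or on $\rho$ after time $\tau$. If $\rho_0\equiv1$, then $w=0$ and $J\ge\chi g\sigma$. The cost is then at most $\int\dot\zeta\log\big(\dot\zeta/(\chi\zeta(1-\zeta))\big)dt$, which is the stated integral.

(c) Choose a nonzero $\eta\in C_c^\infty(\tau,T)$ with $|\eta|<\min\rho_0$. Put
$$\phi_k=\eta(t)\sin(2\pi kx_1),\qquad z_k=\rho_0+\phi_k.$$
By (b), $V\le I(z_k)\le C_\tau$.

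Let $\rho_k$ be any sequence for which $\|\rho_k\|_p$ and $I_{KS}(\rho_k)$ are bounded. Testing its equation with $\phi_k$ gives $k^2\iint\rho_k\phi_k=O(k)$. On the other hand, $\iint z_k\phi_k\to\frac12\int\eta^2$. By Hölder's inequality, $\liminf\|\rho_k-z_k\|_p^p\ge c>0$, where $c$ depends only on $\eta$ and $p$. The same argument applies along every subsequence. It gives both $I_{KS}(z_k)\to\infty$ and $\liminf_kV_{KS}\ge c\kappa$.

(d) If the laws were exponentially tight, then Theorem 1.2 would place all smooth paths that start at $\rho_0$ and have $I\le C_\tau$ in one compact set. By (b), these include the paths $\rho_0+\eta(t)\sin(kt)\sin(2\pi x_1)$, $k\in\mathbb N$. This family is not equicontinuous. $\square$

## Appendix

Let $K^0(x)=-c_0x/|x|^d$ on $\mathbb R^d$, and $K^0_\varepsilon=j_\varepsilon*K^0$.

**Lemma A.1.** *For small $\varepsilon$ the following hold.*

*(i) $|K|\le C|x|^{1-d}$, $|\nabla K|\le C|x|^{-d}$, $|K_\varepsilon|\le C\varepsilon^{1-d}$ and $|\nabla K_\varepsilon|\le C\varepsilon^{-d}$. Moreover, $K_\varepsilon=K$ for $|x|\ge\varepsilon$, $\|K_\varepsilon-K\|_{L^1}\le C\varepsilon$, and $K_\varepsilon\to K$ in $L^r$ for $r<d/(d-1)$. For a measure $\nu\ge0$, we have $\nabla\cdot(K_\varepsilon*\nu)=\chi(|\nu|-\tilde\nu)$.*

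*(ii) On $B_{1/4}$, we have $K=K^0+K^1$ and $K_\varepsilon=K^0_\varepsilon+K^1$, where $K^1$ is smooth and odd. Also $K_\varepsilon^0(x)=-x\,k_\varepsilon(|x|)$, with $k_\varepsilon(r)\ge c\max\{r,\varepsilon\}^{-d}$.*

*(iii) The function $\Phi$ is even in each coordinate, and $\partial_i\Phi\le0$ for $0<x_i<1/2$.*

*Proof.* On $B_{1/2}$, the difference between $\Phi$ and the Newtonian potential has Laplacian $1$. So $K^1$ is harmonic there, and $K$ is harmonic away from the origin. Harmonic functions are invariant under radial mollification. Together with scaling, this gives (i) and the decompositions in (ii).

Newton's theorem gives $k_\varepsilon(r)=c_0r^{-d}\int_{B_r}j_\varepsilon$. The lower bound follows from $j(0)>0$.

Finally, up to a constant, $\Phi=\int_0^\infty(G_t-1)\,dt$, where $G_t$ is the periodic heat kernel. It is a product of one-dimensional kernels that are even and decreasing on $[0,1/2]$. This gives (iii). $\square$

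## References

[1] A. L. Bertozzi, T. Laurent, F. Léger, Aggregation and spreading via the Newtonian potential: the dynamics of patch solutions, *Math. Models Methods Appl. Sci.* 22 (2012).

[2] D. Bresch, P.-E. Jabin, Z. Wang, Mean field limit and quantitative estimates with singular attractive kernels, *Duke Math. J.* 172 (2023).

[3] A. Budhiraja, P. Dupuis, M. Fischer, Large deviation properties of weakly interacting processes via weak convergence methods, *Ann. Probab.* 40 (2012).

[4] L. Chen, Y. Wang, Z. Wang, Mean-field control for diffusion aggregation system with Coulomb interaction, arXiv:2407.12936.

[5] D. A. Dawson, J. Gärtner, Large deviations from the McKean–Vlasov limit for weakly interacting diffusions, *Stochastics* 20 (1987).

[6] J. Dolbeault, C. Schmeiser, The two-dimensional Keller–Segel model after blow-up, *Discrete Contin. Dyn. Syst.* 25 (2009).

[7] M. Fornasier, F. Solombrino, Mean-field optimal control, *ESAIM Control Optim. Calc. Var.* 20 (2014).

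[8] D. Heydecker, Large deviations of Kac's conservative particle system and energy non-conserving solutions to the Boltzmann equation: a counterexample to the predicted rate function, arXiv:2103.14550.

[9] J. Hoeksema, T. Holding, M. Maurelli, O. Tse, Large deviations for singularly interacting diffusions, arXiv:2002.01295.

[10] X. Ji, Large deviations for the two-dimensional Dean–Kawasaki equation with Coulomb interactions, arXiv:2609.23730.

[11] X. Ji, Y. Sun, Z. Wu, Dean–Kawasaki equation with Biot–Savart and Keller–Segel interactions: existence and large deviations, arXiv:2605.13479.

[12] D. Lacker, Limit theory for controlled McKean–Vlasov dynamics, *SIAM J. Control Optim.* 55 (2017).

[13] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.

[14] R. Landes, On the existence of weak solutions for quasilinear parabolic initial-boundary value problems, *Proc. Roy. Soc. Edinburgh Sect. A* 89 (1981).

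[15] C. Léonard, Girsanov theory under a finite entropy condition, *Séminaire de Probabilités XLIV*, Springer, 2012.

[16] S. Munoz, The optimal rate of convergence in mean field control via recoupled shadow flows, arXiv:2607.11062.

[17] Q. H. Nguyen, S. Serfaty, Singular mean-field limits via a multiscale mollification metric, arXiv:2607.10686.

[18] R. T. Rockafellar, Integrals which are convex functionals II, *Pacific J. Math.* 39 (1971).

[19] J. Simon, Compact sets in the space $L^p(0,T;B)$, *Ann. Mat. Pura Appl.* 146 (1987).

[20] C. Sire, P.-H. Chavanis, Postcollapse dynamics of self-gravitating Brownian particles and bacterial populations, *Phys. Rev. E* 69 (2004).

[21] D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, *Electron. J. Probab.* 21 (2016).
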